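# On a Universal Residual Method for the Correction of Improper Problems with Inexact Subanalytic Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider a problem of mathematical programming, possibly improper, whose functions are known with uniform error $\varepsilon$. The residual method is applied to the functions themselves, with one stabilizer for all problems of given dimensions. If the exact functions are continuous and globally subanalytic, then for small $\varepsilon$ the corrected problem has any prescribed first-order property of the exact one, such as its kind of impropriety. Its finite optimal values, optimal correction vector, and normal solution, when they exist, have error $O(\varepsilon\ln^N(1/\varepsilon))$. If the functions are analytic on a cube or semialgebraic, then whole sets are recovered. In any fixed cube, one homeomorphism moving points by $O(\varepsilon\ln^N(1/\varepsilon))$ carries finitely many prescribed first-order definable sets, such as the admissible set and the solution set, onto those of the corrected problem. In the semialgebraic case $N=0$. Neither convexity nor a constraint qualification is needed. The estimates are asymptotic, and their constants depend on the problem. No method attains a single $N$ for all convex analytic problems.

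**Keywords:** improper problem, optimal correction, inexact data, residual method, stabilizer, subanalytic function.

## INTRODUCTION

Consider the problem
$$\min\{f_0(x): x\in X\},\qquad X=\{x\in\mathbb R^n: f(x)\le 0\},\tag{1}$$
where $f=[f_1,\dots,f_m]$. If all $f_i$ are convex, this is a convex programming (CP) problem. Let $L(x,\lambda)$ be its Lagrange function, let $f^*$ and $L^*$ be the primal and dual optimal values, and let $\Lambda=\{\lambda\ge0:\inf_xL(x,\lambda)>-\infty\}$. Problems for which duality breaks down are called improper [1]. Three kinds are distinguished, according to whether $X$, $\Lambda$, or both are empty. A problem with $X=\emptyset$ is usually replaced by its optimal correction
$$\min\{f_0(x):x\in X_{\bar\xi}\},\qquad X_\xi=\{x:f(x)\le\xi\},\tag{2}$$
where $\bar\xi$ is the vector of least Euclidean norm with $X_{\bar\xi}\ne\emptyset$. We write $\bar f$ for the optimal value of (2) and $\bar x_0$ for its normal (minimum-norm) solution.

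Skarin [2] studied (1) and (2) by the residual method and the regularized Lagrange function; see also [3]. The estimates in [2] use Slater's condition or Kuhn–Tucker multipliers for the corrected problem. For exact data, convergence of the augmented Lagrangian method to solutions of (2) is known under much weaker assumptions [4].

With inexact data the obstacle is degeneracy. For example, minimize $-x_1$ subject to
$$x_i^2\le x_{i+1}\quad(i<n),\qquad x_n^2+1\le0.$$
The solution of (2) is $0$, and there are no multipliers. If the last constraint is replaced by $(x_n-\varepsilon)^2+1\le 0$, the first coordinate of the solution becomes $\varepsilon^{2^{1-n}}$. Such exponents are typical of degenerate problems [5]. A small error can also change the kind of impropriety, the dimension of the solution set, or the existence of multipliers.

It is natural to ask whether this loss is inherent or is caused by the methods. Errors of the same order as the data error are known for solvable linear programs [6] and for pseudosolutions of linear systems [7]. They are also known for singular algebraic problems once the data are projected onto a manifold of the correct structure, an idea of Kahan developed by Zeng [8]. These results concern particular questions about finitely many coefficients.

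In the present paper, we correct the functions of the problem before any question is asked. Among all problems compatible with the data, we take one that nearly minimizes a certain fixed stabilizer. For continuous globally subanalytic functions, this one correction eventually answers each first-order question correctly and gives each first-order definable number with error $O(\varepsilon\ln^N(1/\varepsilon))$. The main result, Theorem 3, concerns functions that are analytic on a cube or semialgebraic. It shows that, in a bounded region, the sets associated with the corrected problem differ from the exact ones by a homeomorphism with displacement of the same order. To our knowledge, no such estimate was known for degenerate problems with unknown analytic functions.

The method is a variational regularizing algorithm, and we make no claim about its computational cost. The estimates hold below a threshold that depends on the problem. This is unavoidable, since the quantities being recovered are discontinuous in the data.

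Several ideas come from earlier work. The use of several blocks of widely separated small parameters follows Gabrielov and Vorobjov [9]. Extrapolation along a path with a fractional power expansion is familiar from homotopy methods [10], and extrapolation in a regularization parameter is studied in [11]. Sentences about real functions are decided from approximations in [12] under a robustness assumption, and in [13] with an additional oracle for exact vanishing.

First, we describe the method and replace an arbitrary formula by an expression that is stable under errors. Then we construct the stabilizer and derive estimates for numbers and for sets. Finally, we apply them to improper CP problems and show that the logarithmic factor is necessary.

## 1. MODELS AND THE RESIDUAL METHOD

Throughout, *subanalytic* means globally subanalytic, that is, definable in the o-minimal structure $\mathbb R_{\rm an}$ [14]. This class contains semialgebraic functions and restrictions of analytic functions to cubes. It is closed under first-order definitions and admits definable choice. The discontinuity points of a subanalytic function of $l$ variables form a set of dimension less than $l$, which is finite for $l=1$.

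The symbol $|\cdot|$ denotes the maximum norm. We put $I=[0,1]^l$; for $l=0$ this is a point of measure one.

We use the preparation theorem of Parusiński and Lion–Rolin [15, Théorème 1], read on the cells adjacent to $t=0$. It gives the following. If $w:A\times(0,1)\to\mathbb R$ is subanalytic, then there are $p\in\mathbb N$ and subanalytic functions $r:A\to(0,1/3)$, $c:A\to\mathbb R$, and $k:A\to\mathbb Z$, the last with finitely many values, such that
$$w(a,u^p)=c(a)\,u^{k(a)}H_a(u),\qquad 0<u\le r(a).\tag{3}$$
Here $H_a$ is holomorphic in the disk $|u|<3r(a)$ and satisfies $|H_a-1|\le1/2$ there.

**Lemma 1.** *Let $w$ be as above.*

(1) *If $w>0$, there are $N\in\mathbb N$ and a subanalytic $r>0$ such that $w(a,t)\ge t^N$ for $0<t\le r(a)$.*

(2) *If $w(a,t)\to0$ as $t\to0$ for every $a$, then $p$ and $r$ in (3) can be chosen so that $w(a,u^p)$ extends holomorphically to $|u|<3r(a)$ with modulus at most $1$.*

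(3) *If $r$ is a positive subanalytic function on $I$, there is $N$ such that $\operatorname{mes}\{v\in I:r(v)<s^N\}\le s$ for all small $s>0$.*

**Proof.** In case (1), we have $c>0$ and $w\ge\frac12c\,t^{k/p}$ for $t\le r^p$. Take $N\ge1+\max k/p$ and require also $t\le c/2$. In case (2), either $c(a)=0$ or $k(a)\ge1$, and it suffices to decrease $r$ so that $5|c|r\le1$.

For (3), we may assume $l\ge1$. Let $B$ be the closure of the set of discontinuities of $r$. Since $\dim B<l$, the $\eta$-neighborhood of $B$ has measure $O(\eta)$ [16, Ch. 5]. The minimum of $r$ outside this open neighborhood is a positive subanalytic function of $\eta$. By (1), it is at least $\eta^{N_0}$ for small $\eta$. Take $\eta=s^2$ and $N=2N_0$.

The proof is complete.

A *model* is a continuous subanalytic map $F=[f_0,\dots,f_m]:\mathbb R^n\to\mathbb R^{m+1}$. The set $\mathcal A$ of all models carries the distance $\|F-G\|=\sup_x|F(x)-G(x)|$, which may be infinite. Two cases will be singled out.

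**(A)** The map $F$ is analytic in a neighborhood of a cube $\Pi=[-R,R]^n$, $R\in\mathbb N$, and its restriction to $\Pi$ is extended to $\mathbb R^n$ by composition with the projection onto $\Pi$. This is how we treat problems with the constraint $x\in\Pi$.

**(B)** The map $F$ is continuous and semialgebraic.

A *formula* is built by means of $\neg$, $\wedge$, and the quantifier $\exists$ over $\mathbb R$ from equations of two types:
$$P(z)=0\quad(P\text{ a polynomial with integer coefficients}),\qquad z_j=f_i(z_{j_1},\dots,z_{j_n}).$$
The letters $f_i$ are symbols, so one formula can be read in every model. Inequalities, universal quantifiers, infima, limits, and derivatives are expressed in the usual way. There are countably many formulas. A formula without free variables is a *sentence*. A formula with free variables $z\in\mathbb R^d$ defines a subanalytic set $S(F)\subset\mathbb R^d$ in each model $F$.

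A *characteristic* is a real function $Y(F;v)$, $F\in\mathcal A$, $v\in\mathbb R^l$, for which the relation $y=Y(F;v)$ is expressed in all models by one formula. Any formula $\psi(v,y)$ yields a characteristic if we put $Y=0$ whenever $\psi$ does not determine $y$ uniquely. For $l=0$, examples are $f^*$, $L^*$, and the coordinates of $\bar\xi$ and $\bar x_0$.

Suppose that, instead of $F\in\mathcal A$, we know $\varepsilon>0$ and an arbitrary map $F^\varepsilon$ with
$$\|F^\varepsilon-F\|\le\varepsilon.\tag{4}$$
Given a stabilizer $\Omega:\mathcal A\to[0,1]$, the residual method solves the problem
$$\inf\{\Omega(G):G\in\mathcal A,\ \|G-F^\varepsilon\|\le\varepsilon\}\tag{5}$$
to accuracy $\varepsilon$ in the value. Any such approximate solution $\hat F_\varepsilon$ is called a *corrected model*. Since $F$ is admissible in (5), a corrected model exists and satisfies
$$\|\hat F_\varepsilon-F\|\le2\varepsilon,\qquad \Omega(\hat F_\varepsilon)\le\Omega(F)+\varepsilon.\tag{6}$$

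## 2. A STABLE SUBSTITUTE FOR A FORMULA

To each formula $\varphi(z)$ we assign a function $W_\varphi(F;z;\tau)\in[0,1]$ that depends on finitely many *scales* $1>\tau_1\ge\dots\ge\tau_k>0$. The definition is inductive.

An equation has the form $h_F(z)=0$, where $h_F$ is continuous and $|h_F-h_G|\le\|F-G\|$. For it, we take $k=1$ and
$$W=\min\{1,\max\{0,\,2-|h_F(z)|/\tau_1\}\}.$$
We put $W_{\neg\psi}=1-W_\psi$ and $W_{\psi_1\wedge\psi_2}=\min\{W_{\psi_1},W_{\psi_2}\}$, where each term uses as many initial scales as it needs.

If $\psi(z,y)$ has $k$ scales, then $\exists y\,\psi$ has $2k$ scales. They form two blocks $\tau'=(\tau_1,\dots,\tau_k)$ and $\tau''=(\tau_{k+1},\dots,\tau_{2k})$, and
$$W_{\exists y\psi}(F;z;\tau)=\sup_{|y|\le1/\tau_1}V_\psi(F;z,y;\tau),$$
$$V_\psi(F;z,y;\tau)=\min\{W_\psi(F;z,y;\tau'),\,W_\psi(F;z,y;\tau'')\}.$$

These functions are subanalytic in their finite-dimensional arguments. By induction,
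$$|W_\varphi(F;z;\tau)-W_\varphi(G;z;\tau)|\le\|F-G\|/\tau_k,\tag{7}$$
where $\tau_k$ is the last scale of $\varphi$.

**Lemma 2.** *Let $F\in\mathcal A$, and let $\varphi(z)$ be a formula with $k$ scales. There are $q\in\mathbb N$ and a subanalytic function $\rho:\mathbb R^d\to(0,1)$ with the following property. If*
$$\tau_1\le\rho(z'),\qquad \tau_{j+1}\le\tau_j^q\quad(j<k),\qquad |z-z'|\le\tau_k^q,\tag{8}$$
*then $W_\varphi(F;z;\tau)$ equals $1$ when $\varphi(z')$ is true and $0$ when it is false.*

**Proof.** We argue by induction and omit $F$ from the notation.

Consider an equation $h(z)=0$. Let $w(z',s)$ be the largest $\delta\le1$ such that $|h(z)-h(z')|\le s$ for $|z-z'|\le\delta$. By Lemma 1, $w(z',s)\ge s^q$ for $s\le r(z')$. Take $\rho=r$ where $h=0$ and $\rho=\min\{r,|h|/3\}$ elsewhere. Under (8), we have $|h(z)|\le\tau_1$ if $h(z')=0$ and $|h(z)|\ge2\tau_1$ otherwise, as required.

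Negation changes nothing. For a conjunction, take the larger $q$ and the smaller $\rho$.

Let $\varphi=\exists y\,\psi$, where $\psi$ has $k$ scales and satisfies the lemma with $q_0$ and $\rho_0$. Choose a subanalytic function $y(z)$ such that $\psi(z,y(z))$ holds whenever $\varphi(z)$ does. Let $B_z$ be the finite set consisting of $y(z)$ and the discontinuity points of $\rho_0(z,\cdot)$. Put
$$\mu(z,s)=\min\{\rho_0(z,y):|y|\le1/s,\ \operatorname{dist}(y,B_z)\ge s\},$$
with $\mu=1$ if there is no such $y$. This function is subanalytic, and it is positive by compactness. Lemma 1 gives $\mu(z,s)\ge s^N$ for $s\le r(z)$. Define
$$q=q_0N,\qquad \rho(z)=\min_{y\in B_z}\min\{r(z),\ \rho_0(z,y),\ (1+|y|)^{-1}\}.$$
We claim that conditions (8) for the $2k$ scales of $\varphi$ imply two assertions, which together complete the induction.

(a) If $\varphi(z')$ is true, then $|y(z')|\le1/\tau_1$ and $V_\psi(z,y(z');\tau)=1$.

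(b) If $|y|\le1/\tau_1$ and $V_\psi(z,y;\tau)>0$, then $\psi(z',y')$ is true for some $y'$ with $|y-y'|\le\tau_1$.

Assertion (a) follows from the induction hypothesis, applied in both blocks to the points $(z,y(z'))$ and $(z',y(z'))$.

For (b), put $s=\tau_k^{q_0}$, so that $s\le\tau_1\le r(z')$. If $|y-y'|<s$ for some $y'\in B_{z'}$, then the induction hypothesis applies to $(z,y)$ and $(z',y')$ in the block $\tau'$. Otherwise,
$$\rho_0(z',y)\ge\mu(z',s)\ge s^N=\tau_k^q\ge\tau_{k+1},$$
and it applies with $y'=y$ in the block $\tau''$. In either case the corresponding value of $W_\psi$ is positive, so $\psi(z',y')$ is true.

The proof is complete.

Let a characteristic $Y$ be expressed by a formula $\psi(v,y)$ with $k$ scales. For $q\in\mathbb N$ and $0<t<1$, put $\tau_j=t^{q^j}$, $j=1,\dots,2k$, and
$$D_q(F;v;t)=\sup_{|y|\le1/\tau_1}\bigl[(y+1/\tau_1)\,V_\psi(F;v,y;\tau)\bigr]-1/\tau_1.$$
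For fixed $q$ and $F$, this function is subanalytic in $(v,t)$. By (7),
$$|D_q(F;v;t)-D_q(G;v;t)|\le2t^{-M_q}\|F-G\|,\qquad M_q=2q^{2k}.\tag{9}$$
Assertions (a) and (b) with $z=z'=v$ give $Y\le D_q\le Y+\tau_1$. Hence, for every $F\in\mathcal A$, there are $q_0$ and a subanalytic $\rho>0$ such that
$$|D_q(F;v;t)-Y(F;v)|\le t\qquad\text{for }q\ge q_0,\ \ 0<t\le\rho(v).\tag{10}$$

## 3. THE STABILIZER AND CONVERGENCE OF THE METHOD

Balancing (9) against (10) would give only a Hölder estimate. To do better, we use analyticity in both $t$ and $v$.

For an integer $p\ge2$, let $\mathcal U_p$ be the set of $U\in C(I)$ with $|U|\le p$ that have the following property: for every $K\in\mathbb N$, some polynomial of degree at most $pK$ in each variable differs from $U$ by at most $p2^{-K}$ on $I$. This set is closed and totally bounded, hence compact. By Bernstein's theorem on geometric approximation, every function analytic on $I$ belongs to $\mathcal U_p$ for all large $p$.

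Fix a characteristic $Y$ and integers $q\ge1$ and $p\ge2$. A point $v\in I$ is called *$r$-regular* for a pair $(G,U)\in\mathcal A\times\mathcal U_p$ if two conditions hold.

(R1) We have $|D_{q'}(G;v;t)-U(v)|\le t$ for all $q'\ge q$ and $0<t\le r$.

(R2) The function $D_q(G;v;u^p)-U(v)$, $0<u\le r$, extends holomorphically to $|u|<3r$ with modulus at most $1$.

By (R1), this extension vanishes at $0$. Comparing (R1) with (10), we also see that $U(v)=Y(G;v)$ at every regular point.

Let $Z(Y,q,p)$ be the set of $G\in\mathcal A$ for which there is $U\in\mathcal U_p$ such that, for every $s\in(0,1/p]$, the $s^p$-regular points contain a set of measure at least $1-s$.

**Lemma 3.** *The sets $Z=Z(Y,q,p)$ have the following properties.*

(1) *Each $Z$ is closed in $\mathcal A$.*

(2) *If $F\in\mathcal A$ and $Y(F;\cdot)$ is analytic on $I$, then $F\in Z(Y,q,p)$ for some $q$ and $p$.*

(3) *For each $Z$, there are $C$ and $N$ such that*
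$$\max_{v\in I}|Y(F;v)-Y(G;v)|\le C\varepsilon\ln^N(1/\varepsilon)$$
*whenever $F,G\in Z$, $\|F-G\|\le\varepsilon\le1/3$, and $Y(F;\cdot)$ and $Y(G;\cdot)$ are continuous on $I$.*

**Proof.** (1) Let $G_i\in Z$ converge to $G\in\mathcal A$. We may assume that the corresponding functions $U_i$ converge to some $U\in\mathcal U_p$. Fix $s$, and let $E_i$ be a set of $s^p$-regular points for $(G_i,U_i)$ of measure at least $1-s$. The points lying in infinitely many $E_i$ also form a set of measure at least $1-s$. At each of them, (R1) passes to the limit by (9), and (R2) does so by (9) and Montel's theorem. Thus, $G\in Z$.

(2) Put $U=Y(F;\cdot)$, and take $q=q_0$ and $\rho$ from (10). Apply Lemma 1(2) to $D_q(F;v;t)-U(v)$. This gives an exponent $p_0$ and a subanalytic radius $r_0(v)<1/3$, which we may assume to be at most $\rho(v)$. If $p$ is a multiple of $p_0$, the substitution $u\mapsto u^{p/p_0}$ shows that $v$ is $r$-regular whenever $r\le r_0(v)$. By Lemma 1(3), for all large such $p$ we have
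$$\operatorname{mes}\{v:r_0(v)<s^p\}\le s\qquad(0<s\le1/p).$$
Also, $U\in\mathcal U_p$ for large $p$.

(3) Regular points are dense in $I$. By continuity, the functions $U$ associated with $F$ and $G$ are therefore $Y(F;\cdot)$ and $Y(G;\cdot)$. Put
$$\Delta=Y(F;\cdot)-Y(G;\cdot),\qquad K=\lceil\log_2(1/\varepsilon)\rceil,\qquad M=pM_q.$$
We use Markov's inequality: a polynomial $Q$ of degree $\kappa$ on an interval of length $r$ satisfies $\max|Q'|\le2\kappa^2r^{-1}\max|Q|$.

First, let $v$ be $r$-regular for both models. The function
$$H(u)=D_q(F;v;u^p)-D_q(G;v;u^p)$$
extends holomorphically to $|u|<3r$, where $H(0)=\Delta(v)$ and $|H-H(0)|\le2$. Its Taylor polynomial $P$ of degree $K$ therefore satisfies $|H-P|\le3^{-K}\le\varepsilon$ on $[0,r]$. By (9), we get $|u^MP(u)|\le3\varepsilon$ on $[0,r]$. The $M$th derivative of $u^MP(u)$ at $0$ equals $M!\,\Delta(v)$. Applying Markov's inequality $M$ times, we obtain
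$$|\Delta(v)|\le3\varepsilon\bigl(2(K+M)^2/r\bigr)^M.\tag{11}$$

Next, take a polynomial $Q$ of degree at most $pK$ in each variable with $|\Delta-Q|\le2p\varepsilon$ on $I$. By Markov's inequality, $|Q|\ge\frac12\max_I|Q|$ on a subcube of side
$$\eta=\frac1{4(l+1)p^2K^2}$$
containing a maximum point of $|Q|$. Put $s=\eta^l/(3p)$. Since $2s<\eta^l$, this subcube contains a point $v$ that is $s^p$-regular for both models. Consequently,
$$\max_I|\Delta|\le2p\varepsilon+2|Q(v)|\le6p\varepsilon+2|\Delta(v)|.$$
Estimate (11) with $r=s^p$ now gives the assertion with $N=2M(1+lp)$.

The proof is complete.

Enumerate the sets $Z(Y,q,p)$, for all formulas expressing characteristics and all $q$ and $p$, as $Z_1,Z_2,\dots$. Define
$$\Omega(G)=\sum_{j:\ G\notin Z_j}3^{-j}.\tag{12}$$
This stabilizer is lower semicontinuous and depends only on $n$, $m$, and the enumeration. From now on, $\hat F_\varepsilon$ is any corrected model given by method (5) with stabilizer (12). The constants $\varepsilon_0>0$, $C$, and $N$ below depend on $F$ and on the formulas concerned. They do not depend on the data $F^\varepsilon$ or on the choice of $\hat F_\varepsilon$.

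**Theorem 1.** *Let $F\in\mathcal A$.*

(1) *Each sentence that is true for $F$ is true for $\hat F_\varepsilon$ when $\varepsilon<\varepsilon_0$.*

(2) *If $Y$ is a characteristic and $Y(F;\cdot)$ is analytic on $I$ (there is no condition for $l=0$), then*
$$\max_{v\in I}|Y(\hat F_\varepsilon;v)-Y(F;v)|\le C\varepsilon\ln^N(1/\varepsilon),\qquad\varepsilon<\varepsilon_0.\tag{13}$$

**Proof.** We first show that $F\in Z_j$ implies $\hat F_\varepsilon\in Z_j$ for small $\varepsilon$. Choose $\varepsilon_0<3^{-j}/2$ so that the $2\varepsilon_0$-neighborhood of $F$ misses every $Z_i$ with $i<j$ and $F\notin Z_i$. This is possible because these sets are closed. If $\varepsilon<\varepsilon_0$ and $\hat F_\varepsilon\notin Z_j$, then
$$\Omega(\hat F_\varepsilon)-\Omega(F)\ge3^{-j}-\sum_{i>j}3^{-i}=\tfrac12\,3^{-j}>\varepsilon,$$
contrary to (6).

By Lemma 3 and (6), estimate (13) follows whenever $Y(\hat F_\varepsilon;\cdot)$ is continuous on $I$. In particular, it holds for $l=0$. Applying it to the characteristic that equals $1$ when a given sentence is true and $0$ otherwise, we obtain (1). Continuity of $Y$ on $I$ is itself a sentence, so (2) follows for all $l$.

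The proof is complete.

## 4. RECOVERY OF SETS

Estimates for individual numbers do not by themselves control a set, because their constants may grow without bound near its singular points. The uniformity in $v$ in (13) removes this difficulty once the set is parametrized analytically up to the boundary. We use two known results.

**Parametrization** (Miller [13, Theorem 0.2]). *Suppose that a bounded set is defined without parameters in the real field expanded by analytic functions restricted to rational cubes centered at the origin. Then it is a finite union of images of bounded open rational boxes under maps that are analytic in neighborhoods of the closed boxes. The restrictions of these maps to the closed boxes are defined without parameters in the same structure.*

**Generic Lipschitz continuity** (Daniilidis and Pang [17]). *A closed-valued semialgebraic set-valued map is strictly continuous outside a subset of its domain of smaller dimension.* For a map with nonempty values in a fixed cube, strict continuity means local Lipschitz continuity in the Hausdorff distance $d_H$.

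**Theorem 2.** *Let $F$ satisfy* (A) *or* (B), *and let a formula define a nonempty bounded set $S(F)$. Then*
$$d_H\bigl(S(\hat F_\varepsilon),S(F)\bigr)\le C\varepsilon\ln^N(1/\varepsilon),\qquad\varepsilon<\varepsilon_0.$$
*In case* (B), *one can take $N=0$.*

**Proof.** In case (A), apply the parametrization theorem and rescale the boxes to unit cubes $I_j$. We obtain
$$\overline{S(F)}=\bigcup_{j=1}^JY_j(F;I_j),$$
where the coordinates of each $Y_j$ are characteristics and $Y_j(F;\cdot)$ is analytic on $I_j$. This equality is a sentence, so by Theorem 1 it also holds for $\hat F_\varepsilon$ when $\varepsilon$ is small. Estimate (13), applied to the coordinates of the $Y_j$, gives the assertion.

In case (B), we first show that $F$ is definable from finitely many of its values at rational points. Let $\mathbb K$ be the field generated by all numbers $f_i(a)$, $a\in\mathbb Q^n$. Some nonzero polynomial $P_i(x,y)$ vanishes on the graph of $f_i$. By continuity, this condition is equivalent to the equations $P_i(a,f_i(a))=0$, $a\in\mathbb Q^n$. They are linear over $\mathbb K$ in the coefficients, so $P_i$ can be chosen over $\mathbb K$.

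Take a cylindrical decomposition over $\mathbb K$ adapted to $P_i$. On each open cell of $\mathbb R^n$, the continuous function $f_i$ coincides with one of the finitely many root functions. Its graph is the closure of the union of these pieces. Thus, $F$ is definable from finitely many values $f_i(a)$.

Among these values, choose a maximal family that is algebraically independent over $\mathbb Q$, and denote it by $\theta^0$. The other values are algebraic over $\mathbb Q(\theta^0)$ and hence definable from $\theta^0$. For any model $G$, let $\theta(G)$ be its values at the same points and coordinates. We have obtained a family of sets $\Gamma(\theta)$, semialgebraic over $\mathbb Q$, such that the graph of $F$ is $\Gamma(\theta(F))$.

The last statement is a sentence, so it holds for $\hat F_\varepsilon$ when $\varepsilon$ is small. Substituting $\Gamma$ into the formula for $S$, we find a closed-valued map $\Sigma$, semialgebraic over $\mathbb Q$, with
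$$\overline{S(F)}=\Sigma(\theta^0),\qquad\overline{S(\hat F_\varepsilon)}=\Sigma(\theta(\hat F_\varepsilon)),\qquad|\theta(\hat F_\varepsilon)-\theta^0|\le2\varepsilon.$$
If the family $\theta^0$ is empty, the two closures coincide. Otherwise, algebraic independence makes $\theta^0$ an interior point of every $\mathbb Q$-semialgebraic set containing it. Hence the values of $\Sigma$ near $\theta^0$ are nonempty and lie in a fixed cube. The points at which $\Sigma$ is not locally Lipschitz form a $\mathbb Q$-semialgebraic set, which by [17] has no interior near $\theta^0$. Therefore it does not contain $\theta^0$, and the estimate holds with $N=0$.

The proof is complete.

For the main result we also need a triangulation theorem.

**Triangulation** (Czapla and Pawłucki [18]). *In an o-minimal expansion of a real closed field, let $Q$ be a closed bounded definable set with finitely many given definable subsets. Then there are a finite simplicial complex $\mathcal K$ and a definable homeomorphism $h:|\mathcal K|\to Q$ such that each given subset is a union of images of open simplices and $h$ extends to a $C^1$ map on a neighborhood of $|\mathcal K|$.*

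**Theorem 3.** *Let $F$ satisfy* (A) *or* (B). *Let $S_1,\dots,S_\nu$ be subsets of $\mathbb R^d$ given by formulas, and let $Q=[-T,T]^d$, $T\in\mathbb N$. Then, for every $\varepsilon<\varepsilon_0$, there is a homeomorphism $H_\varepsilon:Q\to Q$ such that*
$$H_\varepsilon\bigl(S_i(F)\cap Q\bigr)=S_i(\hat F_\varepsilon)\cap Q,\qquad i=1,\dots,\nu,$$
$$\max_{z\in Q}|H_\varepsilon(z)-z|\le C\varepsilon\ln^N(1/\varepsilon).$$
*In case* (B), *one can take $N=0$.*

**Proof.** Apply the triangulation theorem to $Q$ and the sets $S_i(F)\cap Q$ in the o-minimal structure $(\mathbb R,+,\cdot,F)$. The resulting map $h$ is Lipschitz. After composing it with a simplicial isomorphism, we may assume that the vertices of $\mathcal K$ are integer points of some Euclidean space. Let $\ell$ be an integer Lipschitz constant of $h$.

The graph of $h$ is given by a formula with finitely many real parameters. Consider all parameter values for which this formula defines an $\ell$-Lipschitz homeomorphism $|\mathcal K|\to Q$ that takes the same unions of open simplices onto the same sets $S_i(F)\cap Q$. They form a nonempty set defined without parameters. By definable choice, this set contains a point defined without parameters. We may therefore assume that $h=h_F$ is given by a formula in the sense of Section 1.

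All the listed properties of $h_F$ make up one sentence. By Theorem 1, for small $\varepsilon$ the same formula defines a homeomorphism $\hat h:|\mathcal K|\to Q$ that takes those unions of simplices onto the sets $S_i(\hat F_\varepsilon)\cap Q$.

By Theorem 2, the graphs of $\hat h$ and $h$ are at Hausdorff distance at most $\delta=C\varepsilon\ln^N(1/\varepsilon)$. Thus, for each $w\in|\mathcal K|$, there is $w'\in|\mathcal K|$ with $|w-w'|\le\delta$ and $|\hat h(w)-h(w')|\le\delta$. Hence
$$|\hat h(w)-h(w)|\le(1+\ell)\delta.$$
The map $H_\varepsilon=\hat h\circ h^{-1}$ has the required properties.

The proof is complete.

## 5. AN IMPROPER CP PROBLEM WITH INEXACT DATA

Let us return to problems (1) and (2). Convexity, emptiness of $X$ or $\Lambda$, the equality $f^*=L^*$, solvability, and the existence of multipliers are all expressed by sentences. Theorem 1 therefore gives the following statement.

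**Corollary 1.** *Let the functions of problem (1) be convex and subanalytic on $\mathbb R^n$. For all small $\varepsilon$, the problem with functions $\hat F_\varepsilon$ is a CP problem. Each of the assertions $X=\emptyset$, $\Lambda=\emptyset$, $f^*=L^*$, and "problem (2) has Kuhn–Tucker multipliers" holds for it if and only if it holds for the exact problem. Each of the quantities $f^*$, $L^*$, $\bar\xi$, $\bar f$, and $\bar x_0$ that exists and is finite for the exact problem also exists for the corrected one and has error $O(\varepsilon\ln^N(1/\varepsilon))$.*

Thus, the kind of impropriety need not be known in advance, and a finite duality gap is recovered as well. Theorems 2 and 3 give more in cases (A) and (B).

**Corollary 2.** *If the functions in Corollary 1 are semialgebraic, all these errors are $O(\varepsilon)$. Moreover, in any cube $[-T,T]^n$, $T\in\mathbb N$, one homeomorphism with displacement $O(\varepsilon)$ carries $X$, $X_{\bar\xi}$, and the solution set of (2) onto the corresponding sets of the corrected problem. The same holds for the set of multipliers in any cube $[-T,T]^m$. If the functions are convex and analytic on $\Pi$ and the constraint $x\in\Pi$ is imposed throughout, these conclusions hold with $O(\varepsilon\ln^N(1/\varepsilon))$ in place of $O(\varepsilon)$.*

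**Remark 1.** Condition (4) can be weakened to $|F^\varepsilon(x)-F(x)|\le\varepsilon(1+\sum_jx_j^2)^\kappa$ with a known $\kappa\in\mathbb N$. It suffices to divide $F$ and $F^\varepsilon$ by this weight, since formulas for $F$ are also formulas for the quotient. This covers errors in the coefficients of polynomial problems. In the example of the Introduction, the error $\varepsilon^{2^{1-n}}$ is reduced to $O(\varepsilon)$.

**Remark 2.** Theorems 1–3 do not use convexity. Under (A) or (B), the same corrected model also recovers Pareto sets and solution sets of minimax and bilevel problems formed from the functions $f_i$. We have not proved Theorems 2 and 3 for arbitrary models in $\mathcal A$. What is missing is an analytic parametrization that is definable from $F$ itself.

## 6. NECESSITY OF THE LOGARITHMIC FACTOR

No exponent $N$ serves for all analytic problems, even for convex functions of one variable.

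**Theorem 4.** *Let $N\in\mathbb N$, and let $\mathcal R$ be any rule that assigns a real number $\mathcal R(u,\varepsilon)$ to each $u\in C[-1,1]$ and $\varepsilon>0$. Then there is a function $f_0$, convex and analytic on $[-1,1]$, with a unique minimum point $x^*$, such that*
$$\limsup_{\varepsilon\to0}\ \sup_{\|u-f_0\|<\varepsilon}\frac{|\mathcal R(u,\varepsilon)-x^*|}{\varepsilon\ln^N(1/\varepsilon)}=\infty.$$

**Proof.** Fix $k$ with $2k-1>N$. Let $\mathcal B$ be the Banach space of bounded holomorphic functions in the disk $|x|<2$ that are real on the real axis. Put
$$f_{s,h}(x)=(x-s)^{2k}(1+h(x)),\qquad\mathcal X=\{(s,h):|s|<1/2,\ \|h\|_{\mathcal B}<c\}.$$
We have
$$f_{s,h}''=(x-s)^{2k-2}\bigl[2k(2k-1)(1+h)+4k(x-s)h'+(x-s)^2h''\bigr].$$
By Cauchy's estimates, for small $c\in(0,1)$ all these functions are convex on $[-1,1]$, with unique minimum point $s$.

Let $\mathcal X_j$ be the set of $(s,h)\in\mathcal X$ such that $|\mathcal R(u,\varepsilon)-s|\le j\varepsilon\ln^N(1/\varepsilon)$ whenever $\varepsilon\le1/(j+2)$ and $\|u-f_{s,h}\|<\varepsilon$. These sets are closed in $\mathcal X$. If the theorem is false, they cover $\mathcal X$. By Baire's theorem, some $\mathcal X_j$ then has an interior point $(s,h)$.

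For large $\omega$, put $\delta=e^{-7k\omega}$, $\tilde s=s+\delta$, and
$$\chi(x)=\left(\frac{\sin\omega(x-\tilde s)}{\omega(x-\tilde s)}\right)^{2k},\qquad\gamma(x)=\delta\,\frac{1-\chi(x)}{x-\tilde s}.$$
Since $|\chi|\le e^{6k\omega}$ for $|x-\tilde s|\le3$, the maximum principle gives $\|\gamma\|_{\mathcal B}\to0$ as $\omega\to\infty$. Define $\tilde h$ by $1+\tilde h=(1+h)(1+\gamma)^{2k}$. Then $(\tilde s,\tilde h)\in\mathcal X_j$ for large $\omega$, and
$$f_{\tilde s,\tilde h}(x)=(x-s-\delta\chi(x))^{2k}(1+h(x)).$$

On $[-1,1]$, we have $0\le\chi\le\min\{1,(\omega|x-\tilde s|)^{-2k}\}$. Since also $\delta\le1/\omega$, it follows that
$$|f_{\tilde s,\tilde h}-f_{s,h}|\le4k\,\delta\,\chi(x)\,(|x-\tilde s|+\delta)^{2k-1}\le C_1\delta\,\omega^{1-2k}.$$
Take $\varepsilon=2C_1\delta\,\omega^{1-2k}$. The data $u=f_{s,h}$ are then compatible with both functions, and $\ln(1/\varepsilon)=O(\omega)$. Hence
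$$\delta=|\tilde s-s|\le2j\varepsilon\ln^N(1/\varepsilon)\le C_2\,\delta\,\omega^{N+1-2k}.$$
This is impossible for large $\omega$.

The proof is complete.
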